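# Large Resolvability Exponents of Peak-Limited Channels within a Constant Rate Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate needed to approximate an i.i.d. channel output within variational distance $e^{-nE}$. The input alphabet is an interval, the target is induced by a doubling input distribution, and the noise is additive, analytic and suitably nondegenerate. This covers the peak-limited AWGN and noncoherent Rayleigh fading channels. We give a single-letter expression that equals the optimal rate up to an additive constant whenever $E\ge1$ is at least twice the expression. The constant depends only on the doubling constant. For a uniform input and a fixed peak constraint, the best exponent at large rate $R$ has order $Re^{R/2}$ on the AWGN channel and $e^{R/2}$ on the Rayleigh channel, whereas i.i.d. random codebooks cannot exceed $R/2$. The direct result shows that, except with doubly exponentially small probability, an exponentially small perturbation of a random codebook attains these orders. The converse holds at every block length.

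## I. Introduction

A wiretap code based on channel resolvability spends rate on a random seed in order to bring the eavesdropper's observation close to a fixed target distribution. The variational distance that remains bounds what can leak. Above the resolvability threshold this distance typically decays exponentially in the block length. We ask how much rate a prescribed exponent costs.

The problem goes back to Wyner [1] and to Han and Verdú [2]. Hayashi [3] gave exponential bounds, and Cuff [4] showed that a random codebook misses an exponential bound only with doubly exponentially small probability. Frey, Bjelaković and Stańczak [5] extended the latter result to continuous alphabets. They also determined the resolvability threshold for compact input alphabets and continuous kernels, with the AWGN and Rayleigh fading channels as motivation. The exponent of random codebooks was found by Yagli and Cuff [6] and refined by Yassaee [7]. It is at most half the rate.

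Less is known about optimal codebooks. For discrete channels, He, Pradhan and Winter [8] give converse bounds and show that deterministic codes improve on random ones at high rates. For Gaussian noise reduced modulo a lattice, very fast decay is implicit in bounds on the smoothing parameter and the flatness factor [9], [10]. Those bounds rely on the group structure. At block length one and with arbitrary weights, the question becomes approximation by finite Gaussian mixtures, which is treated by moment matching in [11], [12].

Matching moments with equal weights is a classical problem. Bernstein [13] showed that degree $k$ on an interval requires order $k^2$ nodes, and Gilboa and Peled [14] found the order for doubling weights. Multivariate results include [15] for fixed dimension and [16] for fixed degree. We need degree $kn$ in dimension $n$. For the cube, Kane's general theorem [17, Theorem 4] gives $(Ck^3)^n$ nodes in this regime. We show that the correct power of $k$ is two.

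*This paper determines the rate needed for a large exponent, up to an additive constant, for a class of peak-limited channels and all doubling input distributions.* In the examples of Section III, the exponent in [5, Theorem 2] can be raised from at most linear to exponential in the rate. Its order is set by the least likely parts of the input alphabet. We do not determine the exact exponent at any given rate.

The direct part combines an $L^1$ sampling argument that originates with Talagrand [18] (see also [19]) with the idea from [15] of using sampled gradients to move points onto an exact formula. The converse adapts the classical argument that locates a node and then bounds its weight; see [17, Proposition 19]. A change of variables due to Kosloff and Tal-Ezer [20] makes both parts uniform in the signal-to-noise ratio.

## II. Preliminaries

Logarithms are natural. The *channel* is $Y=X+Z$ with input alphabet $[-A,A]$. The noise $Z$ has density $\varphi$ and characteristic function $\hat\varphi(\xi)=\mathbb Ee^{i\xi Z}$. An *input distribution* $Q_X$ induces an output distribution $Q_Y$, whose $n$-fold product is $Q_{Y^n}$. A *codebook* is a tuple $\mathcal C=(x_1,\dots,x_M)$ of points of $[-A,A]^n$, with letters $x_{ij}$. A uniformly chosen codeword produces the output distribution $P_{Y^n|\mathcal C}$, and we put
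$$\delta(\mathcal C):=\sup_S\big(P_{Y^n|\mathcal C}(S)-Q_{Y^n}(S)\big).$$
A *random codebook* has all its letters drawn independently from $Q_X$.

Closed balls are denoted by $B(x,h)$. A probability measure $\nu$ on a compact interval, or on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, is *$L$-doubling* if $\nu(B(x,2h))\le L\nu(B(x,h))$ for all points $x$ of that space and all $h>0$. It then has full support, and with $s=\log_2L$,
$$\nu(B(x,th))\le Lt^s\,\nu(B(x,h)),\qquad t\ge1.\tag{1}$$
We write $m_k(\nu):=\inf_x\nu(B(x,1/k))$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $L$. They may change from line to line.

Given $E\ge1$, we call $b>0$ a *scale of the noise for $E$* if the following two conditions hold.

- **(N1)** The map $x\mapsto\varphi(\cdot-x)$ extends to a holomorphic $L^1(\mathbb R;\mathbb C)$-valued function on $|\operatorname{Im}x|<b$, with norm at most $e^E$.
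- **(N2)** $\mathbb E|Z|\le2b$, and $|\hat\varphi(\xi)|\ge e^{-2b|\xi|}$ for $|\xi|\le E/b$.

The *AWGN channel* has $Z\sim\mathcal N(0,1)$. Here $\int|\varphi(y+it)|\,dy=e^{t^2/2}$ and $\hat\varphi(\xi)=e^{-\xi^2/2}$, so $b=\sqrt E$ is a scale.

The *noncoherent Rayleigh channel* maps a complex input $V$ with $|V|^2\le P$ to an output $W\sim\mathcal{CN}(0,1+|V|^2)$. The phase of $W$ is uniform and independent of $(V,|W|)$, so discarding it preserves $\delta$. Put
$$A=\tfrac12\log(1+P),\qquad X=\log(1+|V|^2)-A,\qquad Y=\log|W|^2-A.$$
Then $Y=X+Z$ with $\varphi(y)=\exp(y-e^y)$. We have $\int|\varphi(y+it)|\,dy=1/\cos t$ for $|t|\le 1$, $\mathbb E|Z|\le2$, and $|\hat\varphi(\xi)|^2=\pi\xi/\sinh(\pi\xi)\ge e^{-\pi|\xi|}$. Hence $b=1$ is a scale for every $E\ge1$.

We use two classical inequalities. A trigonometric polynomial $f$ of degree at most $j$ satisfies $\|f'\|_\infty\le j\|f\|_\infty$ (Bernstein). A polynomial of degree at most $j$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^{j\lambda}$ on $[-\cosh\lambda,\cosh\lambda]$ for $\lambda>0$ (Chebyshev).

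## III. Rate-Exponent Trade-off

Let $M(n,E)$ be the least size of a codebook of block length $n$ with $\delta(\mathcal C)\le e^{-nE}$. Define
$$R^*(E):=\limsup_{n\to\infty}\frac1n\log M(n,E),\qquad E^*(R):=\sup\{E:R^*(E)\le R\}.$$
All results also hold with $\liminf$ in place of $\limsup$. Given $E$ and a scale $b$, put
$$\ell:=\min\{A,b\},\qquad N:=1+\frac{E}{\log(2+b/A)},$$
$$\Delta(x):=\frac\ell N\left(\sqrt{\min\Big\{1,\frac{A-|x|}\ell\Big\}}+\frac1N\right),\qquad
\mathcal R:=\sup_{|x|\le A}\log\frac1{Q_X(B(x,\Delta(x)))}.\tag{2}$$
Informally, $\Delta(x)$ is the finest input detail near $x$ that is visible at the output at accuracy $e^{-E}$. The rate $\mathcal R$ is the one at which the lightest product of such cells receives a codeword.

**Theorem 1.** *Let $Q_X$ be $L$-doubling on $[-A,A]$, let $E\ge1$, and let $b$ be a scale of the noise for $E$. Then $R^*(E)\le\mathcal R+C$. If moreover $E\ge2\mathcal R$, then*
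$$|R^*(E)-\mathcal R|\le C.$$
*The constant $C$ depends only on $L$.*

The upper bound follows from Theorem 2 in Section IV, and the lower bound from Theorem 3 in Section V.

**Corollary 1.** *Consider the AWGN channel with $Q_X$ uniform on $[-A,A]$. For all $A>0$ and $E\ge\max\{1,3\log(1+A)\}$,*
$$R^*(E)=\begin{cases}\log A+\frac32\log E+O(1),&E\le A^2,\\[4pt]
2\log\Big(1+\dfrac{E}{\log(2+E/A^2)}\Big)+O(1),&E\ge A^2,\end{cases}$$
*where the $O(1)$ terms are bounded by an absolute constant.*

*Proof.* Here $L=2$, and the supremum in (2) is attained at the endpoints. Thus $\mathcal R=\log(2AN^2/\ell)$, which has the stated form. Also $\mathcal R\le E/3+\log(18E^2)$. So either $E\ge2\mathcal R$, or $E$ and $\mathcal R$ are bounded by an absolute constant and the lower bound is trivial. ∎

**Corollary 2.** *Fix the peak constraint and $d\ge1$. On the AWGN channel, let $X$ have a density within constant factors of $(A^2-x^2)^{d/2-1}$. On the Rayleigh channel, let $|V|^2$ have a density within constant factors of $(u(P-u))^{d/2-1}$ on $(0,P)$. Then, as $R\to\infty$,*
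$$E^*(R)=\Theta(Re^{R/d})\quad\text{(AWGN)},\qquad E^*(R)=\Theta(e^{R/d})\quad\text{(Rayleigh)}.$$

Uniform inputs on the interval and on the disc, respectively, have $d=2$.

*Proof.* Constants may now depend on the fixed data, so $\ell\asymp1$. In both cases $Q_X(B(x,h))\asymp h(A-|x|+h)^{d/2-1}$ for $h\le2A$. Hence $Q_X$ is doubling and
$$Q_X(B(x,\Delta(x)))\asymp N^{-1}\big(\sqrt{A-|x|}+N^{-1}\big)^{d-1}.$$
Thus $\mathcal R=d\log N+O(1)=o(E)$. For large $E$ we have $N\asymp E/\log E$ in the first case and $N\asymp E$ in the second. Apply Theorem 1 and invert. ∎

**Remark 1.** A random codebook of rate $R>0$ cannot attain an exponent $E>R/2$. Choose a half-line $S$ for which $g(x)=\mathbb P(x+Z\in S)$ is not constant on $[-A,A]$. Then $\delta(\mathcal C)\ge|M^{-1}\sum_ig(x_{i1})-\mathbb Eg(X)|$. The central limit theorem gives $\mathbb P(\delta(\mathcal C)\le e^{-nE})\to0$.

**Remark 2.** The lower bound in Theorem 1 needs some restriction on $E$. On the AWGN channel, $\int\sup_{|x|\le A}\varphi(y-x)\,dy\le1+A$. The second-moment bound for random codebooks therefore gives $\mathbb E\delta(\mathcal C)\le\sqrt{(1+A)^n/M}$, and so $R^*(1)\le\log(1+A)+2$. The density proportional to $A^2-x^2$ has a doubling constant independent of $A$, but at $E=1$ it has $\mathcal R\ge2\log A-O(1)$.

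Both parts of Theorem 1 use the same change of variables. Dividing $X$, $Z$ and $A$ by $b$ preserves $\delta$, $L$ and $\mathcal R$. **In all remaining proofs we assume $b=1$.** Set
$$\beta=\arctan A,\quad a=\sin\beta,\quad\sigma=\cos\beta,\quad\lambda=\operatorname{arsinh}(1/A),\quad k=\lceil E/\lambda\rceil.$$
Then $\cosh\lambda=1/a$, $\tanh\lambda=\sigma$, and $A\sigma=a\asymp\ell$. Define
$$\Phi(\theta):=\frac A\beta\arcsin(a\cos\theta).$$
This even periodic function maps $[0,\pi]$ bijectively onto $[-A,A]$. Let $\nu$ be the law of $\Phi^{-1}(X)\in[0,\pi]$.

**Lemma 1.** *The measure $\nu$ is $C$-doubling, and $m_k(\nu)\asymp e^{-\mathcal R}$. Moreover, $|\Phi'|\le A$ on $\mathbb R$.*

*Proof.* On $[0,\pi]$,
$$|\Phi'(\theta)|=\frac{Aa}\beta\cdot\frac{\sin\theta}{\sqrt{\sin^2\theta+\sigma^2\cos^2\theta}}\asymp A\min\Big\{1,\frac{\sin\theta}\sigma\Big\},$$
and $a\le\beta$ gives the last assertion.

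The mean of a nonnegative concave function over an interval is at least half its maximum. On a subinterval of $[0,\pi]$ with endpoint $\theta$ and length $h$, the maximum of the sine is $\asymp\sin\theta+h$. For $\theta,\theta'\in[0,\pi]$ and $h=|\theta-\theta'|$ we therefore have
$$|\cos\theta'-\cos\theta|\asymp h(\sin\theta+h),\tag{3}$$
$$|\Phi(\theta')-\Phi(\theta)|\asymp D(\theta,h):=Ah\min\Big\{1,\frac{\sin\theta+h}\sigma\Big\}.\tag{4}$$
Since $D(\theta,\cdot)$ is strictly increasing, (4) and (1) give, for all $h>0$,
$$\nu(B(\theta,h))\asymp Q_X\big(B(\Phi(\theta),D(\theta,h))\big).$$
As $D(\theta,2h)\le4D(\theta,h)$, the measure $\nu$ is $C$-doubling.

It remains to show $D(\theta,1/k)\asymp\Delta(\Phi(\theta))$. We have $\lambda/\sigma\asymp1+\lambda\asymp\log(2+1/A)$, and hence
$$k\sigma\asymp\sigma+\frac E{\log(2+1/A)}\asymp N.$$
The last step holds because the first summand is bounded below for $A\le1$ and the second for $A\ge1$. Put $z=\sin\theta/\sigma$. Applying (4) at the nearer endpoint gives $A-|\Phi(\theta)|\asymp\ell z\min\{1,z\}$. Since $N\ge1$,
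$$D(\theta,1/k)\asymp\frac\ell N\Big(\min\{1,z\}+\frac1N\Big)\asymp\Delta(\Phi(\theta)).\qquad∎$$

## IV. Direct Results

We prove the upper bound in a form that keeps the doubly exponential guarantee of [5].

**Theorem 2.** *Let $Q_X$ be $L$-doubling, let $E\ge1$, and let $b$ be a scale for $E$. There is $C=C(L)$ such that the following holds for all sufficiently large $n$ and all $M\ge e^{n(\mathcal R+C)}$. With probability at least $1-\exp(-e^n)$, the letters of a random codebook of size $M$ can be moved within $[-A,A]$, each by at most $Ae^{-n}$, so that the resulting codebook $\mathcal C'$ satisfies $\delta(\mathcal C')\le e^{-nE}$.*

Let $\mathcal T_T$ be the space of real trigonometric polynomials on $\mathbb T^n$ whose frequencies $\alpha\in\mathbb Z^n$ satisfy $\sum_j|\alpha_j|\le T$. Given a probability measure $\mu$ on $\mathbb T$, points $\theta_1,\dots,\theta_M\in\mathbb T^n$ form a *design of degree $T$ for $\mu$* if
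$$\frac1M\sum_if(\theta_i)=\int f\,d\mu^{\otimes n}\qquad\text{for all }f\in\mathcal T_T.$$
The first lemma below produces designs, and the second turns them into codebooks.

**Lemma 2 (Random points are close to a design).** *Let $\mu$ be $L$-doubling on $\mathbb T$, and let $q\ge1$ be an integer. There is $C=C(L)$ such that the following holds for $n\ge n_0(q,L)$ and $M\ge(C/m_q(\mu))^n$. With probability at least $1-\exp(-e^n)$, a sample of $M$ independent points from $\mu^{\otimes n}$ can be made a design of degree $qn$ by changing each coordinate by at most $e^{-n}$.*

*Proof.* Write $T=qn$, $\mathcal T=\mathcal T_T$ and $m_j=m_j(\mu)$. Norms refer to $\mu$ or $\mu^{\otimes n}$.

*Step 1: polynomial inequalities.* Let $f$ be a univariate trigonometric polynomial of degree at most $j$, where $j\ge1$. By Bernstein's inequality, $|f|\ge\|f\|_\infty/2$ on some ball of radius $1/(2j)$. That ball has mass at least $m_j/L$, so
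$$\|f\|_\infty\le\frac{2L}{m_j}\|f\|_1,\qquad\|f\|_\infty^2\le\frac{4L}{m_j}\|f\|_2^2.\tag{5}$$
Put $\Lambda=2\pi LT/m_T$. By (1), $1/m_T\le L(\pi T)^s$, so $\Lambda$ grows at most polynomially in $n$. For degree at most $T$, (5) yields
$$\|f'\|_1\le T\|f\|_\infty\le\Lambda\|f\|_1,\qquad\Big\|f-\int f\,d\mu\Big\|_1\le\pi\|f'\|_\infty\le\Lambda\|f'\|_1.$$
Let $I_j$ denote integration over the $j$th coordinate. In $n$ variables, $f-\int f=\sum_jI_1\cdots I_{j-1}(f-I_jf)$. Fubini's theorem now gives, for $f\in\mathcal T$,
$$\|\partial_jf\|_1\le\Lambda\|f\|_1,\qquad\Big\|f-\int f\Big\|_1\le\Lambda\sum_j\|\partial_jf\|_1.\tag{6}$$

*Step 2: the reproducing kernel.* In $L^2(\mu)$, consider the trigonometric polynomials of degree at most $j$ that are orthogonal to all those of degree less than $j$. Let $\kappa_j$ be the sum of squares of an orthonormal basis of this space. By (5) and (1),
$$\kappa_0+\dots+\kappa_j\le4L^2(1+j/q)^s/m_q.$$
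With $t=e^{-1/q}$, summation by parts gives
$$\sum_jt^j\kappa_j=(1-t)\sum_jt^j(\kappa_0+\dots+\kappa_j)\le C/m_q.$$
The products of the basis functions with total degree at most $T$ form an orthonormal basis of $\mathcal T$. The reproducing kernel $\Gamma$ of $\mathcal T$ therefore satisfies, at every $y\in\mathbb T^n$,
$$\Gamma(y,y)\le t^{-T}\prod_{l=1}^n\sum_jt^j\kappa_j(y_l)\le H:=(C/m_q)^n.\tag{7}$$
Choose the constant in the lemma so that $M\ge e^{6n}H$.

*Step 3: sampling.* Let $\theta_1,\dots,\theta_M$ be the sample and put
$$S:=\sup_{f\in\mathcal T,\ \|f\|_1\le1}\Big|\sum_i\Big(f^+(\theta_i)-\int f^+\Big)\Big|.$$
Let $\epsilon_i$ be independent uniform signs. Symmetrization and the contraction principle [21, Lemma 6.3 and Theorem 4.12] state that for convex increasing $\Psi\ge0$,
$$\mathbb E\Psi(S)\le\mathbb E\Psi\Big(2\sup_f\Big|\sum_i\epsilon_if^+(\theta_i)\Big|\Big)\le\mathbb E\Psi\Big(4\sup_f\Big|\sum_i\epsilon_if(\theta_i)\Big|\Big).$$
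By the reproducing property, the last supremum is at most $\|G\|_\infty$, where $G=\sum_i\epsilon_i\Gamma(\theta_i,\cdot)\in\mathcal T$. By Bernstein's inequality in each coordinate, $\|G\|_\infty$ is at most twice the maximum of $|G|$ over a uniform grid with $7nT$ points per axis.

For a fixed grid point $y$, (7) gives $|\Gamma(\theta_i,y)|\le H$ and $\mathbb E\,\Gamma(\theta_i,y)^2=\Gamma(y,y)\le H$. Since $\cosh v\le1+v^2$ for $|v|\le1$, we obtain
$$\mathbb Ee^{uS}\le2(7nT)^n\exp(64u^2MH),\qquad0\le u\le\frac1{8H}.$$
Take $\eta=e^{-2n}$ and $u=\eta/(128H)$. For large $n$,
$$\mathbb P(S>\eta M)\le2(7nT)^n\exp\Big(-\frac{\eta^2M}{256H}\Big)\le\exp(-e^n).$$
Fix a sample with $S\le\eta M$. Applying this bound to $f$ and $-f$ gives, for all $f\in\mathcal T$,
$$\Big|\frac1M\sum_if(\theta_i)-\int f\Big|\le2\eta\|f\|_1,\qquad\frac12\|f\|_1\le\frac1M\sum_i|f(\theta_i)|\le2\|f\|_1.\tag{8}$$

*Step 4: correction.* Give $\mathcal V=\{f\in\mathcal T:\int f=0\}$ the $L^1$ norm, and give $\mathbb R^{M\times n}$ the maximum norm. Define $F:\mathbb R^{M\times n}\to\mathcal V^*$ by
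$$F(w)(f):=\frac1M\sum_if(\theta_i+w_i).$$
A zero of $F$ gives a design, and $\|F(0)\|\le2\eta$. By (8) and (6), every $f\in\mathcal V$ satisfies
$$\sup_{\|v\|\le1}(F'(0)v)(f)=\sum_j\frac1M\sum_i|\partial_jf(\theta_i)|\ge\frac{\|f\|_1}{2\Lambda}.$$
By convex separation, the image of the unit ball under $F'(0)$ contains the ball of radius $1/(2\Lambda)$ in $\mathcal V^*$.

Let $\|w\|\le\rho:=8\Lambda\eta$. Expand $\partial_jf(\theta_i+w_i)$ in its Taylor series at $\theta_i$. All derivatives of $f$ lie in $\mathcal T$, so (8) and (6) give, for large $n$,
$$\|F'(w)-F'(0)\|\le n\sum_{\alpha\in\mathbb N_0^n\setminus\{0\}}\frac{\rho^{|\alpha|}}{\alpha!}\,2\Lambda^{|\alpha|+1}=2n\Lambda(e^{n\Lambda\rho}-1)\le\frac1{4\Lambda}.$$

We now use the iteration of Graves [22], starting from $w^{(0)}=0$. Choose $v^{(l)}$ with $F'(0)v^{(l)}=-F(w^{(l)})$ and $\|v^{(l)}\|\le2\Lambda\|F(w^{(l)})\|$, and set $w^{(l+1)}=w^{(l)}+v^{(l)}$. As long as the iterates have norm at most $\rho$,
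$$\|F(w^{(l+1)})\|\le\frac{\|v^{(l)}\|}{4\Lambda}\le\frac12\|F(w^{(l)})\|.$$
By induction $\|v^{(l)}\|\le4\Lambda\eta\,2^{-l}$, so all iterates do have norm at most $\rho$. They converge to a zero of $F$. Finally, $\rho\le e^{-n}$ for large $n$. ∎

Let $\bar\nu$ be the law on $\mathbb T$ of $\Phi^{-1}(X)$ multiplied by an independent uniform sign. For $\theta,\theta'\in[0,\pi]$, the distance on $\mathbb T$ between $-\theta'$ and $\theta$ is at least $|\theta'-\theta|$. The masses of corresponding balls under $\nu$ and $\bar\nu$ therefore agree within a factor of two. In particular, $\bar\nu$ is $C$-doubling and $m_k(\bar\nu)\asymp e^{-\mathcal R}$.

**Lemma 3 (Designs are good codebooks).** *If $\theta_1,\dots,\theta_M$ is a design of degree $24kn$ for $\bar\nu$, then the codebook with letters $\Phi(\theta_{ij})$ satisfies $\delta(\mathcal C)\le e^{-nE}$.*

*Proof.* On $|\operatorname{Im}\theta|<\lambda$ we have $|a\cos\theta|<1$, so $\Phi$ is holomorphic there. We claim that $|\operatorname{Im}\Phi|<1$ on $|\operatorname{Im}\theta|\le h:=\lambda/2$. We use the identities
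$$|\sin(x+iy)|^2=\sin^2x+\sinh^2y,\qquad1-a^2\cos^2\theta=a^2\sin(\theta+i\lambda)\sin(\theta-i\lambda).$$
On this strip they give $|\sin(\theta\pm i\lambda)|\ge|\sin\theta|$, and hence $|\Phi'|\le A/\beta\le\coth\lambda$. For $\lambda\le1$ it follows that $|\operatorname{Im}\Phi|\le\frac\lambda2\coth\lambda<1$. For $\lambda\ge1$, the inequality $|\operatorname{Im}\zeta|\le|\sin\zeta|$ gives
$$|\operatorname{Im}\Phi|\le A\cosh h=\frac1{2\sinh h}<1.$$
This proves the claim. By (N1), $\psi(\theta):=\varphi(\cdot-\Phi(\theta))$ is a periodic $L^1$-valued function, holomorphic near the strip and of norm at most $e^E$.

Next we approximate $\psi$ by trigonometric polynomials. For $j\ge1$ and $p\in\mathbb Z$, put
$$c_p:=\frac{e^{-jh}e^{-h|p-j|}-e^{-3jh}e^{-h|p+j|}}{1-e^{-4jh}}.$$
Then $c_p=e^{-ph}$ for $p\ge j$ and $c_p=0$ for $p\le-j$. The numbers $e^{-h|p|}$ are the Fourier coefficients of a Poisson kernel, so the $c_p$ are those of a complex measure of norm at most $1/(2\sinh jh)$.

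Convolve $\psi(\cdot-ih)$ with this measure, convolve $\psi(\cdot+ih)$ with its reflection, and add. The result has the same Fourier coefficients as $\psi$ for $|p|\ge j$. Hence there is an $L^1$-valued trigonometric polynomial $S_j$ of degree less than $j$ with
$$\sup_{\theta\in\mathbb R}\|\psi(\theta)-S_j(\theta)\|_{L^1}\le\frac{e^E}{\sinh jh}.$$
Put $S_0=0$ and $\psi_t=S_{8k(t+1)}-S_{8kt}$ for $t\ge0$. Then $\psi=\sum_t\psi_t$, and $\psi_t$ has degree at most $8k(t+1)$. Since $8kh\ge4E$, its norm is at most $4e^{E-4tE}$.

The output density for the input $(\Phi(y_1),\dots,\Phi(y_n))$ is
$$\bigotimes_j\psi(y_j)=\sum_{t_1,\dots,t_n\ge0}\ \bigotimes_j\psi_{t_j}(y_j).$$
The terms with $\sum_jt_j\le2n$ have total degree at most $24kn$, so the design integrates them exactly. The sum of the other terms has $L^1$ norm at most
$$(4e^E)^n\sum_{\sum t_j>2n}e^{-4E\sum t_j}\le(4e^E)^ne^{-6En}(1-e^{-E})^{-n}\le(7e^{-5E})^n\le e^{-nE}.$$
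The densities of $P_{Y^n|\mathcal C}$ and $Q_{Y^n}$ thus differ by at most $2e^{-nE}$ in $L^1$. ∎

*Proof of Theorem 2.* A random codebook can be generated as $x_{ij}=\Phi(\theta_{ij})$ with independent $\theta_{ij}\sim\bar\nu$. Apply Lemma 2 to $\bar\nu$ with $q=24k$. By (1), $m_q(\bar\nu)\asymp e^{-\mathcal R}$, so the condition on $M$ holds for a suitable $C$. By Lemma 3, the image under $\Phi$ of the resulting design is the required codebook $\mathcal C'$. Since $|\Phi'|\le A$, each letter moves by at most $Ae^{-n}$. ∎

## V. Converse Result

For the lower bound, we show that a good codebook is an approximate design and that approximate designs are large.

**Theorem 3.** *Let $Q_X$ be $L$-doubling, let $E\ge1$, let $b$ be a scale for $E$, and suppose $E\ge2\mathcal R$. There is $C=C(L)$ such that, for every $n\ge1$, every codebook of block length $n$ with $\delta(\mathcal C)\le e^{-nE}$ has size $M\ge e^{n(\mathcal R-C)}$.*

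**Lemma 4 (Bounded unbiased estimators).** *Let $E\ge2$, and let $p$ be an even real trigonometric polynomial of degree at most $E/(44\lambda)$. There is a measurable $g:\mathbb R\to\mathbb R$ such that*
$$\mathbb E\,g(\Phi(\theta)+Z)=p(\theta)\ \text{ for all }\theta\in\mathbb R,\qquad\|g\|_\infty\le Ce^{E/4}\|p\|_\infty.$$

**Lemma 5 (Size of approximate designs).** *Let $\mu$ be $L$-doubling on $[0,\pi]$. There are an integer $r$ and constants $c_0,c>0$, depending only on $L$, such that the following holds for all integers $n,q\ge1$. Suppose that $\theta_1,\dots,\theta_M\in[0,\pi]^n$ satisfy*
$$\Big|\frac1M\sum_i\prod_jp_j(\theta_{ij})-\prod_j\int p_j\,d\mu\Big|\le(c_0m_q(\mu))^n\prod_j\|p_j\|_\infty\tag{9}$$
*for all even real trigonometric polynomials $p_1,\dots,p_n$ of degree at most $rq$. Then $M\ge(c/m_q(\mu))^n$.*

**Remark 3.** For $U$ uniform on $[-1,1]$, the law of $\arccos U$ has $m_q\asymp q^{-2}$. Lemmas 2 and 5 therefore extend Bernstein's theorem to high dimension. For each integer $j\ge1$ and all large $n$, the smallest equal-weight formula of total degree $jn$ on $[-1,1]^n$, with nodes in the cube, has between $(cj^2)^n$ and $(Cj^2)^n$ nodes. Here $c$ and $C$ are absolute.

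*Proof of Lemma 4.* Write $p(\theta)=\Pi(\cos\theta)$ with a polynomial $\Pi$ of degree $j\le E/(44\lambda)$, and set
$$f(x):=\Pi\big(\sin(\beta x/A)/a\big),\qquad x\in\mathbb R.$$
Then $f\circ\Phi=p$. Since $1/a=\cosh\lambda$, Chebyshev's inequality gives $\|f\|_\infty\le e^{E/44}\|p\|_\infty$. Furthermore, $A\lambda\ge A\sigma=a\ge2\beta/\pi$. So $f$ is a finite combination of exponentials $e^{i\xi x}$ with $|\xi|\le j\beta/A\le\Omega:=E/22$.

Let $\chi$ be the trapezoidal function that equals $1$ on $[-\Omega,\Omega]$ and vanishes outside $[-\Omega-1,\Omega+1]\subseteq[-E,E]$. Put $w=\chi/\hat\varphi$. Condition (N2) gives $|\hat\varphi'|\le2$, and hence
$$|w|\le e^{2(\Omega+1)},\qquad|w'|\le3e^{4(\Omega+1)}\quad\text{almost everywhere}.$$
By the Cauchy–Schwarz inequality and Plancherel's theorem, $w(\xi)=\int e^{i\xi u}\varrho(u)\,du$ for a function $\varrho$ with
$$\|\varrho\|_{L^1}\le\|w\|_{L^2}+\|w'\|_{L^2}\le Ce^{5\Omega}.$$
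Define $g(y)=\operatorname{Re}\int f(y+u)\varrho(u)\,du$. We have $w\hat\varphi=1$ at every frequency of $f$, so $\mathbb E\,g(x+Z)=f(x)$. The norm bound follows from $5\Omega+E/44=E/4$. ∎

*Proof of Lemma 5.* Let $r=\lceil(s+5)/2\rceil$. For $\vartheta\in[0,\pi]$ put
$$J(\theta):=\Big(\frac{\sin(q\theta/2)}{q\sin(\theta/2)}\Big)^{2r},\qquad J_\vartheta(\theta):=J(\theta-\vartheta)+J(\theta+\vartheta),\qquad v(\vartheta):=\mu(B(\vartheta,1/q)).$$
The trigonometric polynomial $J_\vartheta$ is even, nonnegative and of degree at most $r(q-1)$. It satisfies $J_\vartheta(\vartheta)\ge1$ and $J_\vartheta\ge c_1:=(2/\pi)^{2r}$ on $B(\vartheta,1/q)$. On $[0,\pi]$ we also have $J_\vartheta(\theta)\le C(1+q|\theta-\vartheta|)^{-2r}$. Summing over dyadic annuli and using (1) gives
$$c_1v(\vartheta)\le\int J_\vartheta\,d\mu\le\int J_\vartheta(\theta)(1+q|\theta-\vartheta|)^4\,d\mu(\theta)\le Cv(\vartheta).\tag{10}$$

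Choose $\vartheta_0$ such that $v_0:=v(\vartheta_0)\le2m_q(\mu)$, and put
$$\omega(\theta):=1+q|\theta-\vartheta_0|,\qquad u(\theta):=1+\Big(\frac{\cos\theta-\cos\vartheta_0}{q^{-1}\sin\vartheta_0+q^{-2}}\Big)^2.$$
By (3) and (1), on $[0,\pi]$,
$$c\,\omega\le u\le C\omega^4,\qquad v\le L\omega^sv_0.\tag{11}$$
All the functions $J_\vartheta$, as well as $uJ_{\vartheta_0}$, have degree at most $rq$ and are bounded by a constant $C_1$. Set $c_0=c_1/(2C_1)$. For products of these functions, the error in (9) is then at most $\frac12(c_1v_0)^n$.

We first locate a point near $(\vartheta_0,\dots,\vartheta_0)$. By (9)–(11),
$$\frac1M\sum_i\prod_jJ_{\vartheta_0}(\theta_{ij})\ge\frac12(c_1v_0)^n,\qquad\frac1M\sum_i\prod_ju(\theta_{ij})J_{\vartheta_0}(\theta_{ij})\le(Cv_0)^n.$$
Some index $i^*$ therefore satisfies $\prod_ju(\theta_{i^*j})\le C^n$. By (11), $\prod_jv(\theta_{i^*j})\le(Cv_0)^n$.

We now bound the weight of this point. Apply (9) with $p_j=J_{\theta_{i^*j}}$. All summands are nonnegative, and the one with index $i^*$ is at least $1$. By (10),
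$$\frac1M\le\prod_jCv(\theta_{i^*j})+\frac12(c_1v_0)^n\le(Cm_q(\mu))^n.\qquad∎$$

*Proof of Theorem 3.* By Lemma 1, Lemma 5 applies to $\nu$, with $r$ and $c_0$ depending only on $L$. Put $q=\lfloor E/(44r\lambda)\rfloor$, and let $E_0\ge2$ be a constant to be chosen below.

If $q=0$, then $k\le44r$, and $\mathcal R\le C$ by Lemma 1 and (1). If $E\le E_0$, then $\mathcal R\le E_0/2$. In both cases the claim follows from $M\ge1$.

Otherwise $q\asymp k$, so $m_q(\nu)\asymp e^{-\mathcal R}$. Write $x_{ij}=\Phi(\theta_{ij})$ with $\theta_{ij}\in[0,\pi]$. Given $p_1,\dots,p_n$ as in Lemma 5, take $g_1,\dots,g_n$ from Lemma 4. The left side of (9) is the absolute difference between the integrals of $\prod_jg_j(y_j)$ under $P_{Y^n|\mathcal C}$ and $Q_{Y^n}$. It is therefore at most
$$2\delta(\mathcal C)\prod_j\|g_j\|_\infty\le(Ce^{-3E/4})^n\prod_j\|p_j\|_\infty\le\big(Ce^{-E/4}m_q(\nu)\big)^n\prod_j\|p_j\|_\infty,$$
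where the last step uses $e^{-E/2}\le e^{-\mathcal R}$. Choose $E_0$ so that $Ce^{-E_0/4}\le c_0$. Then (9) holds, and Lemma 5 gives $M\ge(c/m_q(\nu))^n\ge e^{n(\mathcal R-C)}$. ∎
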